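\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\er}{\mathbb{R}}
\newcommand{\ns}{\lfloor ns\rfloor}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{o_P(n^{-1/2})}
\newcommand{\sjn}{\sum_{j=1}^n}
\newcommand{\sjk}{\sum_{j=1}^k}

\begin{document}

\title{\bf The sequential empirical process of residuals in nonparametric
autoregression -- a short proof by counting points in rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selk \& Neumeyer (2013) obtained a stochastic expansion of the sequential empirical
process of kernel residuals in a heteroscedastic nonparametric autoregression. From it
they derived a distribution-free test for a change of the innovation distribution. We
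give a short and elementary proof of their expansion. One estimate for the number of
sample points in a rectangle controls both the kernel estimators and the effect of
replacing innovations by residuals. No entropy bounds or H\"older classes are needed,
and the only exponential inequalities quoted are Bernstein's inequality for the binomial
distribution and Hoeffding's lemma. The proof works under weaker assumptions than the
original one, and it shows that the test keeps its asymptotic level without
undersmoothing.
\end{abstract}

Running title: A short proof for sequential residual processes

\section{Introduction}

Suppose that a time series follows an autoregression whose conditional mean and variance
functions are unknown, and that one wants to know whether the law of the innovations
stays the same over time. A natural test compares the empirical distribution of the
early residuals with that of the late ones. Its level is determined by the sequential
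empirical process of the residuals. For parametric time series this process was studied
by Bai (1994) and Koul (1996), among others. Residuals from nonparametric regression were
treated by Akritas \& Van Keilegom (2001) and, sequentially, by Neumeyer \& Van Keilegom
(2009). Non-sequential results for nonparametric time series models are due to M\"uller,
Schick \& Wefelmeyer (2009) and Dette, Pardo-Fern\'andez \& Van Keilegom (2009).

Our subject is the main theorem of Selk \& Neumeyer (2013), which expands the sequential
process in the heteroscedastic nonparametric autoregression. Their proof derives uniform
rates for the kernel estimators and two of their derivatives, places the estimators in
H\"older classes of order $1+\delta$, and invokes the entropy bound for those classes. It
contains four covering arguments, based on the inequalities of Liebscher (1996) and
Freedman (1975), and leaves several calculations to Selk (2011). We know of no other
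proof. Later work on related residual processes, such as Neumeyer, Omelka \& Hudecov\'a
(2019), also uses H\"older classes. General limit theorems for sequential empirical
processes under strong mixing have meanwhile been given by Mohr (2017), Scholze \&
Steland (2024) and Dedecker, Kroll, Merlev\`ede \& Wendler (2026). A theorem of this kind
addresses the equicontinuity step, but one would still have to establish the smoothness
and the rates of the estimators, and to verify an entropy condition.

The proof given here starts from the fact that the $j$th residual is at most $t$ exactly
when the point $(X_{j-1},\e_j)$, formed by the lagged observation and the innovation,
lies below a certain random curve. We show that, with high probability and for all $k$,
every rectangle contains about the expected number of the first $k$ points. On this event
the two main steps are deterministic. Integration by parts shows that the curve is almost
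horizontal. The region between the curve and the horizontal line is then cut into dyadic
rectangles, which shows that it too contains about the expected number of points. The
expected number is proportional to $k$, so the time index has dropped out of the problem.
What remains is a single integral, which is evaluated by Taylor's formula, and a short
martingale argument that removes the boundary weights.

Each of these devices is classical. Empirical measures of small rectangles were studied
by Stute (1984), and kernel regression estimators were analysed through integration by
parts by Mack \& Silverman (1982). Cutting a region into simple pieces at dyadic scales
is a deterministic form of chaining, familiar from discrepancy and matching problems;
see Leighton \& Shor (1989). The split into a centred term and an integrated drift is the
one used for independent data by Akritas \& Van Keilegom (2001). Our contribution is to
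combine them so that one rectangle estimate replaces both the separate theory of the
estimators and the function classes.

Section 2 fixes the notation. Section 3 contains the assumptions and the results, and
compares them with the original ones. Section 4 adds some remarks on the scope of the
method. The theorems are proved in appendix A from five lemmas, which are stated and
proved in appendix B.

\section{Model, hypotheses and test statistic}

The setting is that of Selk \& Neumeyer (2013). The data $X_0,\dots,X_n$ come from a real
time series with
\begin{description}
\item[(AR)] \qquad $X_j=m(X_{j-1})+\sigma(X_{j-1})\e_j,\quad j\in\mathbb Z$.\\
Here $\sigma>0$, the $\e_j$ are independent with mean zero and variance one, and each
$\e_j$ is independent of $(X_i)_{i<j}$.
\end{description}
The null hypothesis $H_0$ says that the innovations share one distribution function $F$.
It is tested against a change of their distribution at an unknown time.

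Given a kernel $K$ and a bandwidth $c_n>0$, put $K_n(y)=c_n^{-1}K(y/c_n)$ and
\[
\hat m(x)=\frac{\sjn K_n(x-X_{j-1})X_j}{\sjn K_n(x-X_{j-1})},\qquad
\hat\sigma^2(x)=\frac{\sjn K_n(x-X_{j-1})(X_j-\hat m(x))^2}{\sjn K_n(x-X_{j-1})}.
\]
The residuals are $\hat\e_j=(X_j-\hat m(X_{j-1}))/\hat\sigma(X_{j-1})$, where a quotient
with vanishing denominator may be given any value. They receive weights
$w_{nj}=w_n(X_{j-1})$. The function $w_n:\er\to[0,1]$ vanishes outside $I_n=[a_n,b_n]$
and equals one on $[a_n+\kappa,b_n-\kappa]$, where $a_n\to-\infty$, $b_n\to\infty$ and
$\kappa>0$ is fixed. For $0\le k\le n$ and $t\in\er$ let
\[
\hat H_k(t)=\frac1n\sjk w_{nj}\big(\one\{\hat\e_j\le t\}-F(t)\big),\qquad
H_k(t)=\frac1n\sjk\big(\one\{\e_j\le t\}-F(t)\big),
\]
and $W_k=n^{-1}\sjk w_{nj}$. Write $\hat F_k$ and $\hat F^*_{n-k}$ for the weighted
empirical distribution functions of the first $k$ and the last $n-k$ residuals. The test
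rejects for large values of $\sup_{s\in[0,1],t\in\er}|\hat T_n(s,t)|$, where, with
$k=\ns$,
\begin{equation}\label{T}
\hat T_n(s,t)=\sqrt n\,W_k(W_n-W_k)\big(\hat F_k(t)-\hat F^*_{n-k}(t)\big)
=\sqrt n\big(W_n\hat H_k(t)-W_k\hat H_n(t)\big).
\end{equation}

\section{Asymptotic results under the null hypothesis}

In the following assumptions $r$ is some finite constant.
\begin{description}
\item[(K)] $K$ is a probability density that vanishes outside $[-C,C]$, has a Lipschitz
derivative on $\er$, and satisfies $\int yK(y)\,dy=0$.
\item[(C)] With $b$ from (E),
\[
(\log n)^\eta\Big(c_n+\frac1{nc_n^3}+\frac{n^{1/b}}{nc_n^2}\Big)\to0
\quad\mbox{for every }\eta>0.
\]
\item[(I)] $b_n-a_n=O((\log n)^r)$ and
$\pi_n:=P(X_0\notin[a_n+\kappa,b_n-\kappa])=o(1/\log n)$.
\item[(W)] $w_n$ has two derivatives, which are bounded uniformly in $n$.
\item[(F)] All $\e_j$ have distribution function $F$ with a continuously differentiable
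density $f$, and $tf(t)$ and $t^2f'(t)$ are bounded.
\item[(E)] $E[X_0^2]<\infty$, and $E[|\e_1|^{2b}]<\infty$ for some $b>2$.
\item[(X)] All $X_j$ have the same density $p$. It is bounded, has two bounded
derivatives, and satisfies $\sup_{I_n}1/p=O((\log n)^r)$. The strong mixing coefficients
$\alpha(q)$ of $(X_j)_{j\in\mathbb Z}$ decay exponentially.
\item[(M)] $m$ and $\sigma$ are twice differentiable. They and their first two
derivatives are $O((\log n)^r)$ uniformly on $J_n=[a_n-Cc_n,b_n+Cc_n]$, and
$\sup_{I_n}1/\sigma=O((\log n)^r)$.
\end{description}
Model (AR) and these eight conditions, which include $H_0$, will be called the
\emph{standing assumptions}. The expansion also requires undersmoothing:
\begin{description}
\item[(U)] $nc_n^4(\log n)^\eta\to0$ for every $\eta>0$.
\end{description}

\begin{theo}\label{main}
Under the standing assumptions and (U),
\begin{align*}
&\frac1n\sum_{j=1}^{\ns}w_{nj}\big(\one\{\hat\e_j\le t\}-F(t)\big)
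=\frac1n\sum_{j=1}^{\ns}\big(\one\{\e_j\le t\}-F(t)\big)\\
&\qquad\qquad+\frac{\ns}n f(t)\,\frac1n\sjn\e_j
+\frac{\ns}n f(t)t\,\frac1{2n}\sjn(\e_j^2-1)+\op
\end{align*}
uniformly in $s\in[0,1]$ and $t\in\er$.
\end{theo}

\begin{rem}\rm
This contains Theorem 3.1 of Selk \& Neumeyer (2013); we quote their results by the
numbers in the arXiv version. The conclusion and conditions (I) and (F) are the same.
Their (K), (W), (X) and (M) ask for more derivatives than ours. Their (E) asks for
$b>1+\sqrt3$ and $E[|X_0|^{2b}]<\infty$. Their condition (Z), which involves joint
densities, is not needed here. Their bandwidth condition consists of (U) and
$(\log n)^\eta/(nc_n^{2+\sqrt3})\to0$ for all $\eta>0$. It gives
$n^{-0.27}\le c_n\le n^{-1/4}$ for large $n$. Since $1/b<0.37$ in their setting, we get
$nc_n^3\ge n^{0.19}$ and $n^{1-1/b}c_n^2\ge n^{0.09}$, so (C) holds. $\blacksquare$
\end{rem}

For completeness we also derive the two limit theorems that they draw from the
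expansion. Put $\ell_t=f(t)(\e_1+t(\e_1^2-1)/2)$.

\begin{cor}\label{weak}
Under the assumptions of Theorem \ref{main}, $\sqrt n\,\hat H_{\ns}(t)$ converges weakly
in $\ell^\infty([0,1]\times\er)$ to a centred Gaussian process with covariance
\[
(s_1\wedge s_2)\big(F(t_1\wedge t_2)-F(t_1)F(t_2)\big)
+s_1s_2E\big[\ell_{t_1}\one\{\e_1\le t_2\}+\ell_{t_2}\one\{\e_1\le t_1\}
+\ell_{t_1}\ell_{t_2}\big].
\]
\end{cor}

This is their Corollary 3.3, except that the covariance printed in the arXiv version
omits the factor $1/2$ in $\ell_t$. Next let $\mathbb G$ be the continuous centred
Gaussian process on $[0,1]^2$ with covariance
$(s_1\wedge s_2-s_1s_2)(y_1\wedge y_2-y_1y_2)$.

\begin{theo}\label{test}
Under the standing assumptions there are, on a suitably enlarged probability space,
copies $\mathbb G_n$ of $\mathbb G$ with
\[
\sup_{s\in[0,1],\,t\in\er}\big|\hat T_n(s,t)-\mathbb G_n(s,F(t))\big|=o_P(1).
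\]
In particular, $\sup|\hat T_n|$ converges in distribution to $\sup|\mathbb G|$.
\end{theo}

\begin{rem}\rm
Theorem \ref{test} contains their Theorem 3.5 and Corollary 3.6, and it does not assume
(U). It therefore admits the usual bandwidth order $n^{-1/5}$. It also admits the order
$n^{-1/4}$, which is used in their simulations but excluded by their assumptions.
$\blacksquare$
\end{rem}

\section{Concluding remarks and outlook}

Mixing enters the proof only through the rectangle estimate of Lemma \ref{rect}. The
estimators enter the proof of Theorem \ref{test} only through the bounds of Lemma
\ref{kern} on the estimation errors and their first derivatives, so other smoothers
obeying such bounds could be used as well. We have not revisited the consistency of the
test, which Selk \& Neumeyer (2013) prove separately under different assumptions.

That one derivative suffices is a feature of autoregressions of order one: in the plane
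every dyadic scale contributes the same amount in Lemma \ref{curve}. With more lags the
fine scales would dominate, and a finer approximation than by step functions would be
required.

\appendix

\section{Proofs: main results}

The standing assumptions are in force in both appendices, and we write $c=c_n$ and
$w=w_n$. The length of an interval $A$ is $|A|$, and $F(B)=P(\e_1\in B)$. A rectangle is a
product of two intervals of any type, bounded or not. Every pair $(X_{j-1},\e_j)$ has the
law $\mu(dx,de)=p(x)f(e)\,dx\,de$. For $0\le k\le n$ and measurable $h:I_n\to\er$ define
\[
\nu_k=\frac1n\sjk\big(\delta_{(X_{j-1},\e_j)}-\mu\big),\qquad
\Lambda_k(h)=\int_{I_n\times\er}w(x)\one\{e\le h(x)\}\,\nu_k(dx,de).
\]
A real number $t$ is identified with the constant function. The estimation errors and
their rate are denoted by
\[
u=\frac{\hat m-m}\sigma,\qquad v=\frac{\hat\sigma-\sigma}\sigma,\qquad
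z_n=c^2+\frac1{\sqrt{nc}}+\frac{n^{1/b}}{nc}.
\]
Condition (C) says that $z_n/c$ tends to zero faster than every power of $1/\log n$.

Lemma \ref{rect} provides events $\Omega_n$ with $P(\Omega_n)\to1$. We write
$Y\lesssim Z$ if $Y\le(\log n)^\rho Z$ holds everywhere on $\Omega_n$ for all $n\ge n_0$.
Here $\rho$ and $n_0$ are non-random and do not depend on the indices, points, intervals
or test functions occurring in $Y$ and $Z$. Such a bound therefore remains valid when
these are chosen depending on the data.

\medskip
\noindent{\bf Proof of Theorem \ref{main}.}
We work on $\Omega_n$ with $n$ large, so that $|u|,|v|\le1/2$ on $I_n$ by Lemma
\ref{kern}. Put $h_t=t+u+tv$. If $X_{j-1}\in I_n$, then $\hat\e_j\le t$ is equivalent to
$\e_j\le h_t(X_{j-1})$. This gives the identity
\begin{equation}\label{id}
\hat H_k(t)=H_k(t)+\frac kn\Delta_n(t)+\big(\Lambda_k(h_t)-\Lambda_k(t)\big)
-\frac1nM_k(t),
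\end{equation}
where
\begin{align*}
\Delta_n(t)&=\int_{I_n}w(x)\big(F(h_t(x))-F(t)\big)p(x)\,dx,\\
M_k(t)&=\sjk(1-w_{nj})\big(\one\{\e_j\le t\}-F(t)\big).
\end{align*}

Every $\xi$ between $t$ and $h_t(x)$ satisfies $|\xi|\ge(|t|-1)/2$, hence
$1+|t|\le2(1+|\xi|)$. By (F), both $(1+|\xi|)f(\xi)$ and $(1+|\xi|)^2f'(\xi)$ are bounded.
The chain rule, Taylor's formula and Lemma \ref{kern} thus give, on $I_n$ and for all $t$,
\begin{gather}
|F\circ h_t-F(t)|\lesssim z_n,\qquad |(F\circ h_t)'|\lesssim z_n/c,\label{flat}\\
|F\circ h_t-F(t)-f(t)(u+tv)|\lesssim z_n^2\le c^2.\label{taylor}
\end{gather}
By (\ref{flat}), Lemma \ref{curve} applies to all $h_t$ with $L=(\log n)^\rho z_n/c$ for
some fixed $\rho$; by (C) this $L$ lies in $[1/n,1]$ for large $n$. Hence
$|\Lambda_k(h_t)-\Lambda_k(t)|\lesssim n^{-1/2}(z_n/c)^{1/2}$, so this term is $\op$ by
(C). The last term of (\ref{id}) is $\op$ by Lemma \ref{weights}. Without using (U) we
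have shown that
\begin{equation}\label{drift}
\hat H_k(t)=H_k(t)+\frac kn\Delta_n(t)+\op\quad\mbox{uniformly in $k$ and $t$}.
\end{equation}
Under (U) a quantity that is $\lesssim c^2$ in absolute value is $\op$. So (\ref{taylor})
yields
\[
\Delta_n(t)=f(t)\int_{I_n}wup\,dx+f(t)t\int_{I_n}wvp\,dx+\op
\]
uniformly in $t$. As $f(t)$ and $f(t)t$ are bounded, Lemma \ref{lin} completes the proof.
\hfill$\Box$

\medskip
The two remaining proofs use a classical result on independent variables, due to
Koml\'os, Major \& Tusn\'ady (1975). On a suitably enlarged probability space there is a
Kiefer process $\mathbb K$, that is, a continuous centred Gaussian process on
$[0,\infty)\times[0,1]$ with covariance $(s_1\wedge s_2)(y_1\wedge y_2-y_1y_2)$, such that
$\max_{k\le n}\sup_t|nH_k(t)-\mathbb K(k,F(t))|=O((\log n)^2)$ almost surely. The process
$\mathbb K_n(s,y)=n^{-1/2}\mathbb K(ns,y)$ has the same law as $\mathbb K$, and so, by
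uniform continuity on $[0,1]^2$,
\begin{equation}\label{kmt}
\sqrt n\,H_{\ns}(t)=\mathbb K_n(s,F(t))+o_P(1)\quad\mbox{uniformly in $s$ and $t$}.
\end{equation}

\noindent{\bf Proof of Corollary \ref{weak}.}
Multiply the expansion by $\sqrt n$. The first term is asymptotically tight by
(\ref{kmt}). Up to $o_P(1)$, the other two are the bounded functions $sf(t)$ and $sf(t)t$
times $O_P(1)$ random variables. The sum is therefore asymptotically tight. The
multivariate central limit theorem for the independent $\e_j$ gives the
finite-dimensional limits, with the stated covariance. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{test}.}
Let $\bar w=E[w(X_0)]$, which tends to one. Lemma \ref{rect} (ii) with $A=I_n$, $B=\er$
and $\varphi=w$ gives $|W_k-\bar wk/n|\lesssim n^{-1/2}$. Insert (\ref{drift}) into
(\ref{T}). By (\ref{flat}), the terms containing $\Delta_n$ contribute
\[
\sqrt n\,\Big|\frac knW_n-W_k\Big|\,|\Delta_n(t)|\lesssim z_n,
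\]
which is $o_P(1)$. Since $W_{\ns}=s+o_P(1)$ uniformly in $s$, (\ref{kmt}) gives the first
claim with $\mathbb G_n(s,y)=\mathbb K_n(s,y)-s\mathbb K_n(1,y)$. The second follows
because $F$ is continuous. \hfill$\Box$

\section{Proofs: auxiliary results}

\subsection{Results}

\begin{lemma}\label{rect}
{\bf (i)} There are events $\Omega_n$ with $P(\Omega_n)\to1$ on which
$\max_{1\le j\le n}\e_j^2\le n^{1/b}$, $\sjn X_j^2\le n\log n$ and, for all $k\le n$ and
all rectangles $R$,
\[
|\nu_k(R)|\le(\log n)^5\Big(\sqrt{\frac{\mu(R)}n}+\frac1n\Big).
\]
{\bf (ii)} For all $k\le n$, bounded intervals $A$, intervals $B$ and Lipschitz functions
$\varphi$ on the closure of $A$,
\[
\Big|\int_{A\times B}\varphi(x)\,\nu_k(dx,de)\Big|\lesssim
\Big(\sup_A|\varphi|+\int_A|\varphi'|\Big)\Big(\sqrt{\frac{|A|F(B)}n}+\frac1n\Big).
\]
\end{lemma}

\begin{lemma}\label{kern}
On $I_n$ we have $|u|+|v|\lesssim z_n$ and $|u'|+|v'|\lesssim z_n/c$.
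\end{lemma}

\begin{lemma}\label{lin}
If (U) holds, then
\[
\int_{I_n}wup\,dx=\frac1n\sjn\e_j+\op,\qquad
\int_{I_n}wvp\,dx=\frac1{2n}\sjn(\e_j^2-1)+\op.
\]
\end{lemma}

\begin{lemma}\label{curve}
Let $k\le n$, $t\in\er$ and $1/n\le L\le1$. Let $h:I_n\to\er$ be continuous with
$|F(h(x))-F(t)|\le L$ and $|F(h(x))-F(h(y))|\le L|x-y|$ for all $x,y\in I_n$. Then,
uniformly in $k$, $t$, $L$ and $h$,
\[
|\Lambda_k(h)-\Lambda_k(t)|\lesssim\sqrt{L/n}.
\]
\end{lemma}

\begin{lemma}\label{weights}
We have $\max_{k\le n}\sup_{t\in\er}|M_k(t)|=o_P(\sqrt n)$.
\end{lemma}

\subsection{Proofs}

We quote two textbook inequalities; see Boucheron, Lugosi \& Massart (2013, chapter 2).
By Bernstein's inequality, a binomial variable $S$ satisfies
\[
P\big(|S-E[S]|>\sqrt{2qE[S]}+q\big)\le2\exp(-q)\quad\mbox{for all }q>0.
\]
By Hoeffding's lemma, a centred variable $Y$ with values in an interval of length $a$
satisfies $E[\exp(\lambda Y)]\le\exp(\lambda^2a^2/8)$ for all $\lambda\in\er$.

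\medskip
\noindent{\bf Proof of Lemma \ref{rect}.}
{\bf (i).} The first two conditions fail with probability at most
$nP(|\e_1|^{2b}>n)+E[X_0^2]/\log n$, which tends to zero by (E).

For the third we use the standard comparison of well separated variables with
independent ones; compare Bradley (1983). Fix $k$ and $R$, and let
$Y_j=\one\{(X_{j-1},\e_j)\in R\}$, which is a function of $(X_{j-1},X_j)$. Split
$\{1,\dots,k\}$ into residue classes modulo $q=\lceil(\log n)^2\rceil$. Let $Y'$ be the
vector of the predecessors of $Y_j$ in its class. Any event determined by $(Y',Y_j)$ has
the form $\{Y'\in S_0,Y_j=0\}\cup\{Y'\in S_1,Y_j=1\}$. Its probability thus changes by at
most $2\alpha(q-1)$ if $Y_j$ is replaced by an independent copy. By induction, the joint
law of the $Y_j$ in one class is within total variation distance $2n\alpha(q-1)$ of that
of independent Bernoulli variables with mean $\mu(R)$. Bernstein's inequality, applied in
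each class, gives
\[
P\Big(n|\nu_k(R)|>q\big(\sqrt{2qn\mu(R)}+q\big)\Big)
\le2q\big(\exp(-q)+n\alpha(q-1)\big)=o(n^{-5}).
\]

Now divide each axis into $n$ intervals of marginal probability $1/n$. At most $n^4$
non-empty rectangles are unions of cells of the resulting grid. With probability tending
to one, the event in the last display occurs for none of them and for no $k$. An
arbitrary rectangle $R$ lies between two grid rectangles $R^-\subset R\subset R^+$,
possibly empty, with $\mu(R^+\setminus R^-)\le4/n$. Then
$\nu_k(R^-)-4/n\le\nu_k(R)\le\nu_k(R^+)+4/n$, and the claim follows since
$q^2=o((\log n)^5)$.

{\bf (ii).} If $a$ is the left endpoint of $A$, the integral equals
\[
\varphi(a)\,\nu_k(A\times B)
+\int_A\varphi'(y)\,\nu_k\big((A\cap(y,\infty))\times B\big)\,dy.
\]
All these rectangles have $\mu$-measure at most $|A|F(B)\sup p$, and (i) applies.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{kern}.}
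We use the norm $\|g\|=\sup_{I_n}|g|+c\sup_{I_n}|g'|$, which satisfies
$\|g\tilde g\|\le\|g\|\,\|\tilde g\|$. For $l=0,1,2$ let
\[
\hat g_l(x)=\frac1n\sjn K_n(x-X_{j-1})X_j^l,\qquad
(g_0,g_1,g_2)=\big(p,\,mp,\,(m^2+\sigma^2)p\big).
\]
We first show that $\|\hat g_l-g_l\|\lesssim z_n$. The mean of $\hat g_l(x)$ is
$\bar g_l(x)=\int K(y)g_l(x-cy)\,dy$. Since $|g_l''|\lesssim1$ on $J_n$ and $K$ has mean
zero, $\|\bar g_l-g_l\|\lesssim c^2$. Next, for $x_0\in I_n$,
\[
(\hat g_l-\bar g_l)(x_0)
=\int\frac1cK\Big(\frac{x_0-x}c\Big)\big(m(x)+\sigma(x)e\big)^l\,\nu_n(dx,de),
\]
and $c(\hat g_l-\bar g_l)'(x_0)$ is the same integral with $K'$ in place of $K$. Each is a
sum of at most three terms
\begin{equation}\label{term}
\int_{A\times\er}\varphi(x)e^d\,\nu_n(dx,de),\qquad d\in\{0,1,2\},
\end{equation}
where $A=[x_0-Cc,x_0+Cc]\subset J_n$ and $\sup_A|\varphi|+\int_A|\varphi'|\lesssim1/c$.

For $d=0$, Lemma \ref{rect} (ii) shows that (\ref{term}) is $\lesssim z_n$ in absolute
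value. For $d=1,2$ the part with $e>0$ equals $\int_0^\infty Q(y)\,dy$, where
$Q(y)=\int_{A\times B_y}\varphi\,d\nu_n$ and $B_y=(y^{1/d},\infty)$. By (E) and Markov's
inequality, $F(B_y)\lesssim(1+y)^{-b}$. For $y\le n^{1/b}$ we use Lemma \ref{rect} (ii),
which gives
\[
|Q(y)|\lesssim\frac{(1+y)^{-b/2}}{\sqrt{nc}}+\frac1{nc}.
\]
For $y>n^{1/b}$ none of $\e_1,\dots,\e_n$ lies in $B_y$ on $\Omega_n$, so
$|Q(y)|\le F(B_y)\int_A|\varphi|p\lesssim y^{-b}$. As $b>2$, integration gives
$\int_0^\infty|Q|\lesssim(nc)^{-1/2}+n^{1/b}/(nc)+n^{1/b-1}\lesssim z_n$. The part with
$e<0$ is bounded in the same way, with $-B_y$ in place of $B_y$. This proves
$\|\hat g_l-g_l\|\lesssim z_n$.

By (X) and (C) it follows that $\hat g_0\ge p/2$ on $I_n$ for large $n$, and that
$\|1/\hat g_0\|\lesssim1$. Hence, by (M),
\[
\Big\|\frac{\hat g_l}{\hat g_0}-\frac{g_l}{g_0}\Big\|
=\Big\|\frac1{\hat g_0}\Big((\hat g_l-g_l)-\frac{g_l}{g_0}(\hat g_0-g_0)\Big)\Big\|
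\lesssim z_n.
\]
Since $\hat m=\hat g_1/\hat g_0$, $\hat\sigma^2=\hat g_2/\hat g_0-\hat m^2$ and
$\|1/\sigma\|\lesssim1$, we obtain $\|u\|\lesssim z_n$ and $\|g\|\lesssim z_n$ for
$g=(\hat\sigma^2-\sigma^2)/\sigma^2$. Finally, $v=\sqrt{1+g}-1$ satisfies $\|v\|\le\|g\|$
as soon as $\|g\|\le1/2$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{lin}.}
Take $\psi(e)=e$ for the first claim and $\psi(e)=(e^2-1)/2$ for the second, and put
\[
S(x)=\frac1n\sjn K_n(x-X_{j-1})\,\psi\Big(\frac{X_j-m(x)}{\sigma(x)}\Big),\qquad
\chi_j(x)=w(x)\,\psi\Big(\frac{X_j-m(x)}{\sigma(x)}\Big).
\]
By the definition of the estimators, $S=\hat g_0u$ in the first case and
$S=\hat g_0(v+(u^2+v^2)/2)$ in the second. We have just shown that
$|\hat g_0-p|+|u|+|v|\lesssim z_n$ on $I_n$. So the integral in the lemma differs by
$\lesssim z_n^2\le c^2$ from
\[
\int wS\,dx=\frac1n\sjn\int K(y)\chi_j(X_{j-1}+cy)\,dy.
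\]
The function $\chi_j$ vanishes outside $I_n$, so $|\chi_j''|\lesssim1+X_j^2$ on all of
$\er$ by (W) and (M). Moreover $\chi_j(X_{j-1})=w_{nj}\psi(\e_j)$. Since $K$ has mean zero,
Taylor's formula gives
\[
\Big|\int wS\,dx-\frac1n\sjn w_{nj}\psi(\e_j)\Big|
\lesssim\frac{c^2}n\sjn(1+X_j^2)\lesssim c^2.
\]
Both errors are $\op$ by (U). Finally, the $(1-w_{nj})\psi(\e_j)$ are martingale
differences, so their average has second moment at most
$\pi_nE[\psi(\e_1)^2]/n=o(1/n)$. The weights may therefore be replaced by one.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{curve}.}
We may assume $|I_n|\ge1$. By repeated bisection, divide $I_n$ into $2^i$ disjoint
intervals of equal length, $i=0,1,\dots$. Let $h^{(i)}$ be the step function that on each
of them equals the maximum of $h$ over its closure, and let $h^{(-1)}=t$.

On an interval $A$ of level $i$ both $h^{(i)}$ and $h^{(i-1)}$ are constant. For $x\in A$
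we thus have $\one\{e\le h^{(i)}(x)\}-\one\{e\le h^{(i-1)}(x)\}=\pm\one\{e\in B\}$, where
$B$ is the half-open interval between the two constants. Furthermore
\[
|A|=2^{-i}|I_n|,\qquad F(B)\le2^{1-i}|I_n|L.
\]
For $i=0$ the last bound follows from the first hypothesis on $h$. For $i\ge1$ it follows
from the second, because both constants are values of $h$ on the closure of the parent
interval. Apply Lemma \ref{rect} (ii) with $\varphi=w$ to each of the $2^i$ rectangles
$A\times B$. Since $|I_n|\lesssim1$,
\[
|\Lambda_k(h^{(i)})-\Lambda_k(h^{(i-1)})|
\lesssim2^i\Big(2^{-i}\sqrt{\frac Ln}+\frac1n\Big)=\sqrt{\frac Ln}+\frac{2^i}n.
\]
Choose $N\ge0$ with $\sqrt{nL}\le2^N<2\sqrt{nL}$. Then $N+1\lesssim1$, and summing over
$0\le i\le N$ gives $|\Lambda_k(h^{(N)})-\Lambda_k(t)|\lesssim\sqrt{L/n}$. As
$h\le h^{(N)}$ and $0\le w\le1$,
\[
\Lambda_k(h)-\Lambda_k(h^{(N)})\le\sup_{I_n}\big(F\circ h^{(N)}-F\circ h\big)
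\le2^{-N}|I_n|L\lesssim\sqrt{L/n}.
\]
This bounds $\Lambda_k(h)-\Lambda_k(t)$ from above. Using minima in place of maxima bounds
it from below. \hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{weights}.}
Let $V_k=\sjk(1-w_{nj})^2$. Given $(X_i)_{i<j}$, the $j$th summand of $M_k(t)$ is centred
and lies in an interval of length $1-w_{nj}$. Successive conditioning and Hoeffding's
lemma give $E[\exp(\lambda M_k(t)-\lambda^2V_k/8)]\le1$. Fix $\eta>0$ and put
$\beta=\eta^2n/(2\log n)$. Markov's inequality with $\lambda=\pm4\eta\sqrt n/\beta$ yields
\[
P\big(|M_k(t)|>\eta\sqrt n,\ V_n\le\beta\big)\le2\exp(-2\eta^2n/\beta)=2n^{-4}.
\]
Choose $-\infty=t_0<\dots<t_n=\infty$ with $F(t_i)=i/n$, and note that
$M_k(\pm\infty)=0$. For $t_{i-1}\le t\le t_i$, monotonicity gives
$M_k(t_{i-1})-1\le M_k(t)\le M_k(t_i)+1$. Since $E[V_n]\le n\pi_n$, we conclude that
\[
P\Big(\max_{k\le n}\sup_{t\in\er}|M_k(t)|>\eta\sqrt n+1\Big)
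\le2n^{-2}+P(V_n>\beta)\le2n^{-2}+\frac{2\pi_n\log n}{\eta^2},
\]
which tends to zero by (I). \hfill$\Box$

\section*{References}

\begin{description}
\item Akritas, M. G. \& Van Keilegom, I. (2001). \textit{Non-parametric estimation of the
residual distribution.} Scand. J. Statist. 28, 549--567.

\item Bai, J. (1994). \textit{Weak convergence of the sequential empirical processes of
residuals in ARMA models.} Ann. Statist. 22, 2051--2061.

\item Boucheron, S., Lugosi, G. \& Massart, P. (2013). \textit{Concentration
Inequalities.} Oxford University Press, Oxford.

\item Bradley, R. C. (1983). \textit{Approximation theorems for strongly mixing random
variables.} Michigan Math. J. 30, 69--81.

\item Dedecker, J., Kroll, M., Merlev\`ede, F. \& Wendler, M. (2026). \textit{The
empirical process of strongly mixing data.} arXiv:2612.26461.

\item Dette, H., Pardo-Fern\'andez, J. C. \& Van Keilegom, I. (2009).
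\textit{Goodness-of-fit tests for multiplicative models with dependent data.} Scand. J.
Statist. 36, 782--799.

\item Freedman, D. A. (1975). \textit{On tail probabilities for martingales.} Ann.
Probab. 3, 100--118.

\item Koml\'os, J., Major, P. \& Tusn\'ady, G. (1975). \textit{An approximation of
partial sums of independent RV's, and the sample DF. I.} Z. Wahrsch. Verw. Gebiete 32,
111--131.

\item Koul, H. L. (1996). \textit{Asymptotics of some estimators and sequential residual
empiricals in nonlinear time series.} Ann. Statist. 24, 380--404.

\item Leighton, T. \& Shor, P. (1989). \textit{Tight bounds for minimax grid matching
with applications to the average case analysis of algorithms.} Combinatorica 9, 161--187.

\item Liebscher, E. (1996). \textit{Strong convergence of sums of $\alpha$-mixing random
variables with applications to density estimation.} Stochastic Process. Appl. 65, 69--80.

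\item Mack, Y. P. \& Silverman, B. W. (1982). \textit{Weak and strong uniform consistency
of kernel regression estimates.} Z. Wahrsch. Verw. Gebiete 61, 405--415.

\item Mohr, M. (2017). \textit{A weak convergence result for sequential empirical
processes under weak dependence.} arXiv:1711.05112.

\item M\"uller, U. U., Schick, A. \& Wefelmeyer, W. (2009). \textit{Estimating the
innovation distribution in nonparametric autoregression.} Probab. Theory Relat. Fields
144, 53--77.

\item Neumeyer, N., Omelka, M. \& Hudecov\'a, \v{S}. (2019). \textit{A copula approach
for dependence modeling in multivariate nonparametric time series.} J. Multivariate
Anal., doi:10.1016/j.jmva.2018.11.016. arXiv:1705.07605.

\item Neumeyer, N. \& Van Keilegom, I. (2009). \textit{Change-point tests for the error
distribution in nonparametric regression.} Scand. J. Statist. 36, 518--541.

\item Scholze, F. A. \& Steland, A. (2024). \textit{On the weak convergence of the
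function-indexed sequential empirical process and its smoothed analogue under
nonstationarity.} arXiv:2412.01635.

\item Selk, L. (2011). \textit{Change-Point-Tests f\"ur die Innovationenverteilung in
nichtparametrischen Autoregressionsmodellen auf Basis sequentieller empirischer
Prozesse.} PhD thesis, Universit\"at Hamburg.

\item Selk, L. \& Neumeyer, N. (2013). \textit{Testing for a change of the innovation
distribution in nonparametric autoregression -- the sequential empirical process
approach.} Scand. J. Statist. 40, 770--788. arXiv:1211.1212.

\item Stute, W. (1984). \textit{The oscillation behavior of empirical processes: the
multivariate case.} Ann. Probab. 12, 361--379.
\end{description}

\end{document}
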